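# A SHORT CONVERGENCE PROOF FOR PARTIALLY ASYNCHRONOUS SOR ON SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Leone showed that, for a symmetric linear complementarity problem whose associated quadratic is bounded below on the nonnegative orthant, every accumulation point of the partially asynchronous successive overrelaxation (SOR) algorithm is a solution, provided the relaxation factor satisfies an explicit bound. We give a short, self-contained proof by regarding the whole run as a single sweep for a larger matrix. The change in the quadratic is then given by one exact identity, and De Leone's constant comes from the triangle inequality for a block banded matrix. The assumption that the quadratic is bounded below is not needed.

**Key words.** Linear complementarity, partial asynchronism, successive overrelaxation, matrix splitting.

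## 1. Introduction.

Given a symmetric real $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the symmetric linear complementarity problem asks for $x$ such that

$$x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0. \tag{1.1}$$

Its solutions are the stationary points on the nonnegative orthant of

$$F(x):=\tfrac12x^TMx+q^Tx .$$

The main result of De Leone [3, Theorem 5.4] concerns an SOR algorithm for (1.1) in which components are updated from outdated values. It gives an interval of relaxation factors for which all accumulation points solve (1.1). The interval depends on the delay and on the number of simultaneous updates, but not explicitly on $n$. Our purpose is to simplify the proof of this theorem.

The proof in [3] follows Bertsekas and Tsitsiklis [2, §7.5] and controls the delays in four stages:

1. estimate the change of $F$ over one instant, with an error term for the outdated values;
2. bound the distance from each outdated vector to the current one by the lengths of recent steps;
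3. separate the resulting products by the arithmetic–geometric mean inequality;
4. sum over time, counting how often each step has been charged.

The more recent proofs for related methods by Zhou et al. [11, Lemma 4 and Theorem 5] and by Ubl and Hale [9, Theorem 1] have the same stages. Sun, Hannah and Yin [7, Lemma 1] build the last stage into a Lyapunov function. These three papers allow nonquadratic objectives. For rates of convergence see Tseng [8].

We use the fact that $F$ is quadratic to replace all four stages. We expand $F$ only once, over the entire run. The interaction of two updates cancels exactly whenever one of them has seen the other. What remains is a matrix with $2B+1$ block diagonals, where $B$ bounds the delay, and each block diagonal contributes one term to De Leone's constant.

The ingredients have earlier sources. For one sweep of a synchronous method, the cancellation is the classical one behind the Ostrowski–Reich theorem [10] and Mangasarian's analysis of projected SOR [6]. Griebel [4] interpreted multilevel methods as iterations on an enlarged system. Avron, Druinsky and Gupta [1] describe an outdated vector by the set of updates that it contains, and the word "concurrent" is adapted from Lamport [5]. The projection inequality and the final passage to the limit are standard [2, 3, 6]. Our contribution is to apply the one-sweep identity to a whole asynchronous run, which we have not seen done elsewhere.

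The paper is arranged as follows. Section 2 states the algorithm and De Leone's theorem. Section 3 contains the complete proof for a nonnegative starting point, which is the setting of the proof in [3]. Section 4 removes this restriction and shows that the same argument gives a larger interval of relaxation factors.

Our notation is standard. For real $a$, $a_+:=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm that it induces, and $\|\cdot\|_\infty$ the maximum norm of a vector. The spectral radius of $M$ is $\rho(M)$, which equals $\|M\|$ by symmetry. The matrix $|M|$ has entries $|M_{ij}|$.

## 2. The Partially Asynchronous SOR Algorithm.

Fix $\lambda\in(0,1]$, $\omega>0$ and a diagonal matrix $E$ with positive diagonal. Let $\mathcal T_i\subseteq\{0,1,2,\dots\}$ be the set of instants at which component $i$ is updated. We call a pair $u=(i,t)$ with $t\in\mathcal T_i$ an *update*, and write $\mathcal L$ for the largest number of updates at one instant.

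**Partially Asynchronous SOR Algorithm**

Start from $x^0\in\mathbb R^n$. If $t\notin\mathcal T_i$, set $x_i^{t+1}:=x_i^t$. If $u=(i,t)$ is an update, set

$$g_u:=\sum_{j=1}^nM_{ij}x_j^{\tau_{ji}(t)}+q_i,\qquad x_i^{t+1}:=(1-\lambda)x_i^t+\lambda\left(x_i^t-\omega E_{ii}g_u\right)_+ . \tag{2.1}$$

We assume throughout that, for some positive integer $B$:

**P1** Each $\mathcal T_i$ meets $\{t,\dots,t+B-1\}$ for every $t\ge0$.

**P2** The instants $\tau_{ji}(t)$ satisfy $\max\{0,t-B\}\le\tau_{ji}(t)\le t$ and $\tau_{ii}(t)=t$.

These are assumptions A1 and A4–A6 of [3]. Put

$$\kappa:=(2B\sqrt{\mathcal L}+1)\,\rho(M).$$

De Leone's theorem states that if $F$ is bounded below on the nonnegative orthant and $\omega E_{ii}<2/\kappa$ for all $i$, then every accumulation point of $\{x^t\}$ solves (1.1). We replace these two hypotheses by the weaker condition

$$\lambda\,\omega E_{ii}\,\kappa<2\qquad\text{for } i=1,\dots,n. \tag{2.2}$$

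**Remark** By (2.1), the step taken by the update $u=(i,t)$ is

$$s_u:=x_i^{t+1}-x_i^t=-\lambda\min\{x_i^t,\ \omega E_{ii}g_u\}. \tag{2.3}$$

## 3. Convergence for symmetric linear complementarity problems.

Fix a time $N\ge B$, and collect the numbers $s_u$ and $g_u$ of all updates made before $N$ into vectors $s$ and $g$. For two such updates $u=(i,t)$ and $v=(j,k)$, say that $u$ *sees* $v$ if $k<\tau_{ji}(t)$. Thus the value of $x_j$ read by $u$ is $x_j^0$ plus the steps in component $j$ that $u$ sees. By **P2**, an update sees only strictly earlier updates, and it sees all those made more than $B$ instants earlier.

Call $u$ and $v$ *concurrent* if neither sees the other; this includes $u=v$. Define a matrix $C$, indexed by the updates before $N$, by

$$C_{uv}:=\begin{cases}M_{ij}&\text{if $u$ and $v$ are concurrent,}\\ 0&\text{otherwise.}\end{cases}$$

LEMMA 3.1. *With this notation,*

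$$F(x^N)-F(x^0)=s^Tg+\tfrac12s^TCs. \tag{3.1}$$

*Proof.* Let $b_u:=(Mx^0+q)_i$ and $H_{uv}:=M_{ij}$. Let $A_{uv}:=M_{ij}$ if $u$ sees $v$, and $A_{uv}:=0$ otherwise. Then $g=b+As$. Since $M$ is symmetric and no two updates see each other, $H=A+A^T+C$. Each component of $x^N-x^0$ is the sum of the steps in that component, so

$$F(x^N)-F(x^0)=s^Tb+\tfrac12s^THs=s^T(b+As)+\tfrac12s^TCs.\qquad\square$$

LEMMA 3.2. *For every $N$, $\|C\|\le\kappa$.*

*Proof.* Group the rows and columns of $C$ by instant. Concurrent updates are at most $B$ instants apart, so $C$ is the sum of its main block diagonal and $2B$ other block diagonals. The norm of each of these is the largest norm of its blocks.

Simultaneous updates are concurrent, so a block on the main diagonal is a principal submatrix of $M$ and has norm at most $\rho(M)$. Any other block has at most $\mathcal L$ rows. Each row comes from a row of $M$ by deleting or zeroing entries, and so has length at most $\rho(M)$. The Frobenius norm of the block, and hence its norm, is at most $\sqrt{\mathcal L}\rho(M)$. The triangle inequality gives $\|C\|\le\rho(M)+2B\sqrt{\mathcal L}\rho(M)$. $\square$

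THEOREM 3.3. *Let $M$ be symmetric, let $x^0\ge0$, and assume* **P1**, **P2** *and (2.2). Then every accumulation point of the sequence $\{x^t\}$ defined by (2.1) solves (1.1).*

*Proof.* Put $\alpha:=\lambda\omega\max_iE_{ii}$ and $\delta:=1/\alpha-\kappa/2>0$. By (2.1) all iterates are nonnegative. The minimum $m$ in (2.3) therefore satisfies either $m=\omega E_{ii}g_u$ or $0\le m\le\omega E_{ii}g_u$. In both cases $m^2\le m\,\omega E_{ii}g_u$, which gives

$$s_ug_u\le-s_u^2/\alpha. \tag{3.2}$$

The two lemmas now yield

$$\delta\sum_{t<N}\|x^{t+1}-x^t\|^2=\delta\|s\|^2\le F(x^0)-F(x^N). \tag{3.3}$$

Let $x^{t_l}\to x^*$ with $t_l\to\infty$. The right side of (3.3) is bounded along $N=t_l$, so $x^{t+1}-x^t\to0$. Hence all iterates within $B$ instants of $t_l$ also tend to $x^*$.

Fix $i$, and use **P1** to choose an update of component $i$ at an instant in $[t_l,t_l+B-1]$. By **P2** it reads only values from within $B$ instants of $t_l$. Letting $l\to\infty$ in (2.3) for these updates gives

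$$\min\{x_i^*,\ \omega E_{ii}(Mx^*+q)_i\}=0.$$

These $n$ equations are equivalent to (1.1). $\square$

## 4. Arbitrary starting points and larger relaxation factors.

The statement of [3, Theorem 5.4] places no condition on $x^0$, although its proof takes $\lambda=1$ and uses nonnegativity of the iterates in the projection inequality. The next result covers the statement for every starting point and every $\lambda\in(0,1]$.

THEOREM 4.1. *Theorem 3.3 holds without the assumption $x^0\ge0$.*

*Proof.* Nonnegativity was used only for (3.2), which can fail only when $m=x_i^t<0$. Every update satisfies $x_i^{t+1}\ge(1-\lambda)x_i^t$, so **P1** gives

$$x_i^t\ge-\theta_t,\qquad\theta_t:=(1-\lambda)^{\lfloor t/B\rfloor}\|x^0\|_\infty\qquad(0^0:=1).$$

Thus $|s_u|\le\theta_t$ whenever (3.2) fails, and every update $u=(i,t)$ satisfies

$$s_ug_u\le-s_u^2/\alpha+\theta_t|g_u|+\theta_t^2/\alpha .$$

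Row $u$ of $A$ is supported on the $t$ earlier instants, and its part at each instant has length at most $\rho(M)$. From $g=b+As$ we get

$$|g_u|\le\|Mx^0+q\|_\infty+\rho(M)\sqrt t\,\|s\|.$$

There are at most $n$ updates per instant, and $\theta_t$ decays geometrically. Summing over $u$ therefore gives $s^Tg\le-\|s\|^2/\alpha+c(1+\|s\|)$, with $c$ independent of $N$. In place of (3.3) we obtain

$$\delta\|s\|^2-c(1+\|s\|)\le F(x^0)-F(x^N).$$

If $x^{t_l}\to x^*$, this again bounds $\|s\|$ along $N=t_l$. Hence $x^{t+1}-x^t\to0$, and the proof ends as before. $\square$

The constant $\kappa$ enters these proofs only as an upper bound for $\|C\|$. A better estimate of the blocks therefore enlarges the interval of relaxation factors.

COROLLARY 4.2. *Theorems 3.3 and 4.1 remain true when $\kappa$ in (2.2) is replaced by*

$$\kappa':=\rho(M)+B\min\left\{(1+\sqrt{\mathcal L})\rho(M),\ 2\rho(|M|)\right\}.$$

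*Proof.* A block $Q$ of $C$ is obtained from a submatrix $R$ of $M$ by zeroing entries. The entries of $2Q-R$ agree with those of $R$ up to sign, so the Frobenius estimate of Lemma 3.2 applies to $2Q-R$. Hence

$$2\|Q\|\le\|R\|+\|2Q-R\|\le(1+\sqrt{\mathcal L})\rho(M).$$

Also $|Q|\le|R|$ entrywise, so $\|Q\|\le\|\,|M|\,\|=\rho(|M|)$. Using these bounds on the $2B$ outer block diagonals gives $\|C\|\le\kappa'$. $\square$

We close with two comparisons. First, $\kappa'\le\kappa$, and the inequality is strict when $\mathcal L>1$ and $M\ne0$. The alternative involving $\rho(|M|)$ does not contain $\mathcal L$. A related condition, which for quadratics involves weighted row sums of $|M|$, is given in [9, Theorem 1].

Second, in the projected Jacobi method every component is updated at every instant without delay. Then $C$ is block diagonal with all blocks equal to $M$, and the proof gives the familiar condition $\lambda\omega E_{ii}\rho(M)<2$.

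## 5. Conclusion.

For a symmetric linear complementarity problem, a partially asynchronous SOR run satisfies the same identity as a single synchronous sweep, with a remainder that involves only concurrent updates. De Leone's theorem on accumulation points follows from this identity and a norm bound on the remainder. The argument needs no lower bound on $F$, and it extends to every starting point. It relies on $F$ being quadratic and, like the original theorem, does not assert that an accumulation point exists.
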